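# Optimal Order of Convergence of Locally Designed Time-Invariant Linear Flows for Sylvester Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how fast a network can solve $AX+XB=C$ if each agent may compute its gains from its own data in any Borel way. We consider finite-dimensional, time-invariant linear flows that have no exponentially growing mode and solve every equation of a given size in the least squares sense. Let $\sigma$ be the smallest nonzero singular value of the Sylvester operator. If the rows or columns of $A$ or $B$ are split among agents, every such flow has exponential rate $O(\sigma^2)$ on generic data near some singular equation. A known primal-dual flow attains this order, and we correct its published rate. If instead one agent holds $A$ and another holds $B$, then for every $k$ there are continuous fractal gains whose rate is at least a constant times $\sigma^{1/k}$ on all nonsingular equations.

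**Keywords:** Sylvester equations, Distributed algorithms, Convergence rate, Fundamental limits, Local information.

## 1. INTRODUCTION

Sylvester equations arise in pole assignment, output regulation and model reduction. When their data are scattered over a network, they can be solved by linear flows whose coefficients the agents compute locally. Zeng et al. (2019) designed such flows for $AXB=C$, and Deng et al. (2019) did so for $AX+XB=C$. Deng et al. (2022) used local projections and found the limit of the rate as the coupling gain grows; see also the survey by Wang and Shi (2025). Cheng et al. (2020) handled all eight row/column decompositions with one least squares flow and stated an explicit rate for it.

That rate has a striking feature: it does not involve $\sigma$, and it can stay positive as the equation becomes singular. Section 5 shows that it is incorrect. It nevertheless raises a natural question. How much of the dependence on $\sigma$ can be removed by *any* local choice of gains, and does the answer depend on the decomposition?

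Two extremes are understood. Arjevani and Shamir (2016) proved that first-order methods whose coefficients depend only on a smoothness bound cannot be accelerated, which for least squares corresponds to the order $\sigma^2$. With full knowledge of the Hessian, stationary methods attain any root of the condition number (Arjevani et al., 2016). Distributed solvers lie in between, because an agent can invert, project onto or otherwise process its own block. The accelerated solvers in Azizan-Ruhi et al. (2019) and Velasevic et al. (2023) use such processing, but their momentum is tuned with global spectral information. Limits of designs based on local model information have been studied for quadratic control costs (Farokhi et al., 2013). We know of no such limit for the dependence of equation solvers on $\sigma$.

We determine the best exponent of $\sigma$ for every row/column decomposition, within the class of time-invariant linear flows defined in Section 3. Our contributions are the following.

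1) If $A$ or $B$ is split, no flow in the class guarantees an order better than $\sigma^2$ (Theorem 1). For time-invariant methods, this extends the obstruction of Arjevani and Shamir (2016) to arbitrary Borel dependence on local data. It also covers row-partitioned systems $Ax=c$ of order at least three.
2) We prove an explicit rate of order $\sigma^2$ for the flow of Cheng et al. (2020), whose order is therefore optimal when $A$ or $B$ is split (Theorem 2).
3) If two different agents hold $A$ and $B$ whole, every positive exponent is attainable on nonsingular equations, but the exponent zero is not (Theorem 3).

Theorem 3 shows that nonsmooth gains can really help, so Theorem 1 cannot be proved by differentiating the gains. Instead, we find the point-line incidence relation of the plane inside a split matrix and show that it forces the relevant part of the gains to be smooth. The route from the Baire property through continuity to smoothness follows the regularity theory of functional equations (Járai, 2005). The duality involved is related to that of Timorin (2011) for smooth maps taking lines into hyperplanes.

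Section 2 collects the tools, and Section 3 defines the class of flows and two members of it. Section 4 proves the three theorems, Section 5 works out an example, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Matrices

Let $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{r\times r}$ and $C\in\mathbb R^{m\times r}$. Write $\theta=(A,B,C)$ and
$$S=I_r\otimes A+B^\top\otimes I_m,\qquad c=\operatorname{vec}C,\qquad d=\det S .$$
The Sylvester equation is then $S\operatorname{vec}X=c$. We call $\theta$ *nonsingular* if $d\ne0$. In that case
$$\sigma^{mr}\le |d|\le\sigma\|S\|^{mr-1},\tag{1}$$
where $\|\cdot\|$ denotes the Euclidean or spectral norm.

Let $\mathcal S$ be the set of $\theta$ for which $0$ is an algebraically simple eigenvalue of $S$ and $c\notin\operatorname{ran}S$. At such $\theta$, the matrices $A$ and $-B$ share exactly one eigenvalue, which is real and simple in both. The set $\mathcal S$ is a nonempty smooth hypersurface, relatively open in $\{d=0\}$.

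If nonsingular data tend to a point of $\mathcal S$, then $\|S^{-1}c\|\to\infty$. Otherwise a convergent subsequence would solve the limiting equation.

### 2.2 Graph theory

**Assumption 1.** The $n\ge2$ agents communicate over a fixed connected undirected graph.

We denote its Laplacian by $L$ and the smallest positive eigenvalue of $L$ by $\lambda_2$, and put $\hat L=L\otimes I_{mr}$.

### 2.3 Category and smoothing

A property holds *generically* if it holds on a residual set, that is, outside a countable union of nowhere dense sets. Residual sets will be taken to be Borel.

**Lemma 1.** (Kechris, 1995, Section 8) The following hold for Polish spaces.

(i) A Borel map is continuous when restricted to a suitable residual set. A nonmeagre Borel set is residual in some nonempty open set.

(ii) Continuous open maps pull residual sets back to residual sets.

(iii) (Kuratowski–Ulam) A Borel subset of a product is meagre if and only if its generic section is meagre.

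**Lemma 2.** Let $s\ge0$, and let $H^s$ denote the Sobolev space on $\mathbb R^2$.

(i) (Natterer, 1986, Section II.5) If $u\in H^s$ has compact support, its Radon transform $x\mapsto\int u(t,x_1t-x_2)\,dt$ belongs to $H^{s+1/2}_{\rm loc}$.

(ii) (Taylor, 2011, Chapter 13) A smooth function of a continuous $H^s_{\rm loc}$ map belongs to $H^s_{\rm loc}$. If $s>3$, then $H^s_{\rm loc}\subset C^2$.

**Lemma 3.** (Assouad, 1983) For each integer $J\ge2$ there are $b\ge1$ and a map $\phi$ from $\mathbb C$ into a finite-dimensional Euclidean space such that, for all $s,s'\in\mathbb C$,
$$|s-s'|^{1/J}\le\|\phi(s)-\phi(s')\|\le b|s-s'|^{1/J}.$$

## 3. PROBLEM FORMULATION AND ALGORITHMS

### 3.1 Problem formulation

Each of $A,B,C$ is divided either into rows or into columns, and each piece has exactly one owner. An agent need not own a piece of every matrix. Let $\theta_i$ be the data of agent $i$. A matrix is *split* if its pieces have at least two owners.

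**Definition 1.** A function $F(\theta)$ is *separable* if it is a finite sum of products $\prod_{i=1}^nf_i(\theta_i)$ of real Borel functions, called *local gains*. A *local linear flow* is a system
$$\dot z=-K(\theta)z,\qquad z(0)=z_0(\theta),\qquad \xi=H(\theta)z,\tag{2}$$
with $z\in\mathbb R^N$ and $\xi\in\mathbb R^{mr}$, in which all entries of $K$, $H$ and $z_0$ are separable.

Here $z$ is the state of the whole network and $\xi$ is the estimate of one chosen agent. Constant inputs are included by adding a constant state.

**Definition 2.** The flow *solves* $\theta$ if the eigenvalues of $K(\theta)$ have nonnegative real parts and $\xi(t)$ tends to a minimizer $\xi^*$ of $\|S\xi-c\|$. Its *rate* is
$$\gamma(\theta)=\sup\{g:\ \|\xi(t)-\xi^*\|=O(e^{-gt})\}.$$

**Remark 1.** Separable functions form an algebra that contains the polynomials. They are the coefficients obtained when signals are exchanged finitely many times and multiplied by local gains on the way. Thus (2) allows local pseudoinverses, projections, momentum, multipliers and any finite number of auxiliary states. The design may depend on the graph and on the region of data for which it is intended.

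### 3.2 Algorithm design

Let $\bar A_i,\bar B_i,\bar C_i$ be the blocks of agent $i$ padded with zeros. Put $R_i=I_r\otimes\bar A_i+\bar B_i^\top\otimes I_m$, so that $\sum_iR_i=S$. Let $R=\operatorname{diag}\{R_i\}$ and $\mathbf c=\operatorname{col}\{\operatorname{vec}\bar C_i\}$.

**Algorithm 1** (Cheng et al., 2020). From any initial state, run
$$\begin{aligned}
\dot{\mathbf x}&=-R^\top(R\mathbf x+\hat L\mathbf m-\mathbf c)-\hat L(\mathbf x+\boldsymbol\lambda),\\
\dot{\mathbf m}&=-\hat L(R\mathbf x+\hat L\mathbf m-\mathbf c),\\
\dot{\boldsymbol\lambda}&=\hat L\mathbf x .
\end{aligned}\tag{3}$$
The estimate of agent $i$ is the $i$-th block of $\mathbf x$.

The second algorithm is for the case in which neither $A$ nor $B$ is split. Fix an integer $k\ge1$, put $J=2kmr$, and take $\phi$ from Lemma 3. With $\alpha_i$ and $\mu_j$ the eigenvalues of $A$ and $B$, define
$$\tau=\prod_{i=1}^m\prod_{j=1}^r\|\phi(\alpha_i)-\phi(-\mu_j)\|^2 .\tag{4}$$
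Choose $\delta>0$ such that $s(s+1)^{J-1}+\epsilon$ is Hurwitz for $0<\epsilon\le\delta$. This is possible because the simple root at $0$ moves to the left as $\epsilon$ increases from $0$. Set
$$\chi(s)=\det(sI+S^\top S),\qquad \pi(s)=\big[s(s+\tau)^{J-1}+\delta d^2\big]\chi(s+\tau).$$

**Algorithm 2.** Start from $\xi(0)=0$ and $\xi^{(l)}(0)=(-S^\top S)^{l-1}S^\top c$ for $1\le l<J+mr$, and run
$$\pi(\partial_t)\,\xi=\delta\,\chi(\tau)\,d\,\operatorname{adj}(S)\,c .\tag{5}$$

As in Arjevani et al. (2016), one small factor, here $d^2$, is spread over many roots. The purpose of (4) is to produce the required fractional power from local gains.

## 4. CONVERGENCE PERFORMANCE

We begin with four lemmas. Lemma 4 is the regularity result for points and lines, and Lemma 5 locates that geometry in a split matrix. Lemma 6 deduces that a nonnegative separable function vanishing on $\mathcal S$ must somewhere vanish to second order. Lemma 7 bounds the rate by such a function.

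For $x,y\in\mathbb R^2$ put
$$\rho(x,y)=x_2+y_2-x_1y_1,\qquad \Sigma=\{\rho=0\},\qquad \ell(x)=\{y:\rho(x,y)=0\}.$$
These definitions are symmetric in $x$ and $y$. A *patch* is a product $U\times V$ of open subsets of $\mathbb R^2$ that meets $\Sigma$. Both $(x,y_1)$ and $(y,x_1)$ are coordinates on $\Sigma$, so its projections to $x$ and to $y$ are open.

**Lemma 4.** Let $U\times V$ be a patch. Let $f:U\to\mathbb R^q$ and $g:V\to\mathbb R^q$ be Borel, with $f(x)^\top g(y)=0$ generically on $\Sigma\cap(U\times V)$. Then on some subpatch there are $C^2$ fields $P(x),Q(y)$ of orthogonal projectors such that $Pf=f$ and $Qg=g$ generically, and $P(x)Q(y)=0$ whenever $\rho(x,y)=0$.

**Proof.** *Step 1: a maximal pair.* Call Borel fields $P,Q$ of orthogonal projectors *admissible* on a patch if, generically, their ranks are constant, $Pf=f$, $Qg=g$, and $PQ=0$ on $\Sigma$. By Lemma 1, the projectors onto the spans of $f$ and $g$ are admissible on some subpatch. Among all subpatches and admissible pairs, choose one with the largest sum of ranks. Rename this subpatch $U\times V$, and let $p$ be the rank of $P$.

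Choose residual sets $D\subset U$ and $E\subset V$ on which $P$ and $Q$ are continuous, have constant rank, and fix $f$ and $g$. By Lemma 1(ii) and (iii), $E\cap\ell(x)$ is residual in $V\cap\ell(x)$ for generic $x$. By shrinking $D$ and $E$ alternately, countably many times, we arrange this for every $x\in D$, together with the symmetric property for every $y\in E$. By continuity and density, $PQ=0$ on all of $\Sigma\cap(D\times E)$.

*Step 2: each field determines the other.* We claim that every subpatch $U'\times V'$ admits $x\in D\cap U'$ and $y^1,\dots,y^l\in E\cap V'\cap\ell(x)$, with $l\ge1$, such that
$$\operatorname{ran}P(x)=\ker\sum_{j=1}^lQ(y^j).\tag{6}$$
For $x\in D\cap U'$ whose line meets $V'$, let $\mathcal W(x)$ be the span of the ranges of $Q(y)$ over $y\in E\cap V'\cap\ell(x)$. Choose $x$ to maximize $\dim\mathcal W(x)$, and choose finitely many $y^j$ whose ranges span $\mathcal W(x)$.

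As $x'\to x$ in $D$, each $y^j$ is a limit of points of $E\cap\ell(x')$. Hence $\dim\mathcal W$ is constant on $D$ near $x$. The same approximation at nearby points shows that $\mathcal W$ is continuous there. Since $\mathcal W^\perp\supset\operatorname{ran}P$, the projector onto $\mathcal W^\perp$ forms an admissible pair with $Q$ on a subpatch. Maximality now gives (6). The claim also holds with the roles of $P$ and $Q$ exchanged.

*Step 3: continuity.* Let $Z\subset U$ and $Z'\subset V$ be the sets of points at which $P|_D$ and $Q|_E$, respectively, have no limit. They miss $D$ and $E$, so they are meagre. Write $\bar Q(y)$ for the limit at $y\notin Z'$. We first prove:

($*$) Every subpatch $U'\times V'$ has a subpatch $U''\times V'$ such that, for each $x'\in Z\cap U''$, the set $Z'\cap V'$ contains a nonempty open segment of $\ell(x')$.

Take $x$ and $y^j$ from (6). Choose discs $V_j\subset V'$ around $y^j$ so small that $\sum_j\bar Q(\tilde y^j)$ has rank at least $q-p$ whenever $\tilde y^j\in V_j\setminus Z'$. Choose $U''\ni x$ such that $\ell(x')$ meets every $V_j$ for $x'\in U''$.

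Suppose that each segment $\ell(x')\cap V_j$ contains a point $\tilde y^j\notin Z'$. Every cluster value $P_*$ of $P|_D$ at $x'$ has rank $p$. Approximating as in Step 2 gives $P_*\bar Q(\tilde y^j)=0$ for all $j$. Thus $P_*$ is the projector onto $\ker\sum_j\bar Q(\tilde y^j)$. The cluster value is unique, so $x'\notin Z$. This proves ($*$).

Apply ($*$) first with the roles exchanged, obtaining a subpatch $U\times V'$, and then as stated, obtaining $U''\times V'$. Suppose $x'\in Z\cap U''$. Then a segment of $\ell(x')$ lies in $Z'\cap V'$, and for every $y$ in this segment, $Z$ contains a segment of $\ell(y)$. These lines $\ell(y)$ pass through $x'$, and their slopes fill an interval. But Lemma 1(iii), in polar coordinates at $x'$, says that a meagre set meets a generic line through $x'$ in a meagre set. This is a contradiction.

Hence $P|_D$ extends continuously to $U''$. Repeating the argument for $Q$ gives a subpatch on which both fields are continuous and $PQ=0$ everywhere on $\Sigma$.

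*Step 4: smoothness.* Suppose that $Q\in H^s_{\rm loc}$ on the current subpatch, as holds initially for $s=0$. Take $x$ and $y^j$ from (6), and a smooth cutoff $\psi\ge0$ that is compactly supported in the domain of $Q$ and positive at every $y^j$. Define
$$M(x')=\int(\psi Q)(t,x_1't-x_2')\,dt .$$
This field is continuous and positive semidefinite, and $MP=0$. By (6), $M(x)$ has rank $q-p$. Therefore $\ker M=\operatorname{ran}P$ near $x$. There $P$ is the spectral projector of $M$ for a fixed small disc around $0$, which is a smooth function of $M$.

By Lemma 2, $P\in H^{s+1/2}_{\rm loc}$ on a smaller subpatch. Alternating between $P$ and $Q$ finitely many times makes both fields $C^2$. □

**Lemma 5.** Suppose that $A$ or $B$ is split. Every open set meeting $\mathcal S$ contains an open set $\Omega_0$ with smooth coordinates $(x,y,w)\in U\times V\times W$, where $U\times V$ is a patch, such that:

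(i) $d$ equals $\rho(x,y)$ times a smooth nonvanishing function, and $\mathcal S\cap\Omega_0=\{\rho=0\}$;

(ii) for fixed $w$, each $\theta_i$ depends only on $x$ or only on $y$;

(iii) each map $\theta\mapsto\theta_i$ is open on $\mathcal S\cap\Omega_0$.

**Proof.** Transposing the equation if necessary, assume that $A$ is split. Near a point of $\mathcal S$, $d$ is a smooth nonvanishing multiple of $\det(A+\mu I)$, where $\mu=\mu(B)$ is a simple real eigenvalue. This determinant is invariant under transposition and under simultaneous permutation of rows and columns. So we may assume that $A$ is split by rows, and we may relabel them.

If $m\ge3$, choose an agent $j$ who owns some row and misses at least two. Label the rows so that $j$ owns row 2 but not rows 1 and 3, and put $\beta=a_{32}$.

If $m=2$, let $\beta$ be a diagonal entry of $B$ with $\partial\mu/\partial\beta\ne0$. One exists because these derivatives sum to $1$. Label the rows so that the owner $j$ of row 2 does not own $\beta$.

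Let $T$ be the $2\times2$ Schur complement of the trailing block of order $m-2$ in $A+\mu I$, with $T=A+\mu I$ if $m=2$. Write $T_{21}=a_{21}+\varphi_1$ and $T_{22}=a_{22}+\varphi_2$, and set
$$y=(a_{21},a_{22}),\qquad x_1=T_{12}/T_{11},\qquad x_2=\varphi_2-x_1\varphi_1 .$$
Let $w$ consist of all entries of $\theta$ except $a_{21},a_{22},a_{12},\beta$. Then $x$ does not depend on $y$, and $\det T=T_{11}\rho(x,y)$. The Jacobian of $(a_{12},\beta)\mapsto x$ is $T_{11}^{-1}\partial_\beta\varphi_2$.

We therefore need an invertible trailing block, $T_{11}\ne0$ and $\partial_\beta\varphi_2\ne0$. For fixed $B$, these conditions say that a certain polynomial in $A$ is nonzero. They hold when $A+\mu I$ is the singular matrix $\operatorname{diag}(1,0)$ if $m=2$, or $\operatorname{diag}(1,0,1,\dots,1)+e_2e_3^\top$ if $m\ge3$. The singular matrices form the image of the polynomial map $(Y_1,Y_2)\mapsto Y_1Y_2^\top$ on pairs of $m\times(m-1)$ matrices. Hence the conditions hold on a dense subset of them. An arbitrarily small change of $A$ within $\mathcal S$ thus gives coordinates satisfying (i) and (ii).

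Finally, $\mathcal S\cap\Omega_0$ is a graph over all entries except $a_{22}$, which gives (iii) for $i\ne j$. It also has coordinates $(x_1,y,w)$, which gives (iii) for $i=j$. □

**Lemma 6.** Suppose that $A$ or $B$ is split, and let $\Omega$ be an open set meeting $\mathcal S$. Let $F$ be separable, generically nonnegative on $\Omega$, and generically zero on $\mathcal S\cap\Omega$. Then there are a constant $\Gamma$ and an open set $\Omega'\subset\Omega$ meeting $\mathcal S$ such that $F\le\Gamma d^2$ generically on $\Omega'$.

**Proof.** Use the coordinates of Lemma 5 and fix a generic $w$. Then $F=f(x)^\top g(y)$ with Borel $f$ and $g$. By Lemma 1(iii), $F\ge0$ generically on the patch and $F=0$ generically on its intersection with $\Sigma$.

Take $P,Q$ from Lemma 4. Choose residual sets $D,E$ on which $f,g$ are continuous, $Pf=f$ and $Qg=g$. Shrink the patch around a point of $\Sigma\cap(D\times E)$, so that $f$ and $g$ are bounded on these sets and $x^\flat=(x_1,x_2-\rho)$ stays in a compact disc within the domain of $P$. Since $\rho(x^\flat,y)=0$, we have $P(x^\flat)g(y)=0$ for $y\in E$. Taylor's formula gives, uniformly on $D\times E$,
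$$F=f(x)^\top[P(x)-P(x^\flat)]g(y)=\rho F_1+O(\rho^2),\qquad F_1=(\partial_{x_2}P\,f)^\top g .\tag{7}$$
In particular, $F=O(\rho)$ generically on a subpatch. This conclusion did not use the sign of $F$.

Both $F$ and $F_1$ are continuous on $D\times E$. Every point of $\Sigma\cap(D\times E)$ can be approached within $D\times E$ with either sign of $\rho$. Since $F\ge0$, (7) forces $F_1=0$ at these points.

Now $F_1$ is again an inner product of a Borel function of $x$ and a Borel function of $y$. The preceding conclusion applies to it and gives $F_1=O(\rho)$ generically on a smaller subpatch. Hence $F\le\Gamma\rho^2$ generically there.

We may take $\Gamma$ to be an integer and the subpatch $U'\times V'$ to be a rational box. One such choice then works for a nonmeagre set of $w$. This set is nonmeagre in every nonempty open subset of some nonempty open set $W'$.

If $\{F>\Gamma\rho^2\}$ were nonmeagre in $U'\times V'\times W'$, it would be residual in an open box. Its sections would then be nonmeagre for generic $w$ in an open subset of $W'$, a contradiction. A final shrinking and Lemma 5(i) replace $\rho^2$ by $d^2$. □

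Now fix a flow (2). Let $\mathcal D_i$ be a residual set on which all local gains of agent $i$ are continuous, and put $\mathcal D=\prod_i\mathcal D_i$. Write
$$\det(sI+K(\theta))=\sum_{j=0}^Np_j(\theta)s^j .$$
Each $p_j$ is separable and continuous on $\mathcal D$. The next lemma uses the sum of a cluster of eigenvalues, a standard device in the study of the spectral abscissa (Burke and Overton, 1994).

**Lemma 7.** Suppose that the flow solves all nonsingular equations near $\theta^\circ\in\mathcal D\cap\mathcal S$. Let $h$ be the algebraic multiplicity of $0$ as an eigenvalue of $K(\theta^\circ)$. Then $h\ge1$. For every small $\epsilon>0$, all nonsingular $\theta\in\mathcal D$ close enough to $\theta^\circ$ satisfy
$$0<\gamma(\theta)<\epsilon,\qquad \gamma(\theta)\le\epsilon^{h-N}p_{h-1}(\theta).\tag{8}$$

**Proof.** Let $\epsilon$ be smaller than the moduli of the nonzero eigenvalues of $K(\theta^\circ)$. For $\theta\in\mathcal D$ near $\theta^\circ$, exactly $h$ eigenvalues $\nu$ of $K(\theta)$ satisfy $|\nu|<\epsilon$. Their spectral projector $\Pi$ stays bounded, and so does $H\Pi z_0$. Since $\|S^{-1}c\|\to\infty$, we have $H\Pi z_0\ne S^{-1}c$ close to $\theta^\circ$.

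Expand $\xi(t)=\sum_\nu e^{-\nu t}v_\nu(t)$ with vector polynomials $v_\nu$, taking $v_\nu=0$ if $\nu$ is not an eigenvalue. Convergence forces $v_0\equiv S^{-1}c$, and $v_\nu=0$ for all other $\nu$ on the imaginary axis. On the other hand, $H\Pi z_0=\sum_{|\nu|<\epsilon}v_\nu(0)$. Hence some $\nu_*$ with $0<|\nu_*|<\epsilon$ has $v_{\nu_*}\ne0$. This gives $h\ge1$ and $0<\gamma\le\operatorname{Re}\nu_*<\epsilon$.

Factor $\det(sI+K)$ into the monic factor belonging to the $h$ small eigenvalues and the remaining factor. Both are real and have their roots in the closed left half-plane, so both have nonnegative coefficients. Therefore, counting multiplicities,
$$p_{h-1}\ge\Big(\sum_{|\nu|<\epsilon}\operatorname{Re}\nu\Big)\prod_{|\nu|\ge\epsilon}|\nu|\ge\epsilon^{N-h}\operatorname{Re}\nu_* . \qquad\square$$

**Theorem 1.** Suppose that $A$ or $B$ is split. Let a local linear flow solve every nonsingular equation in an open set $\Omega$ that meets $\mathcal S$. Then there are an open set $\Omega'\subset\Omega$ meeting $\mathcal S$ and a constant $\Gamma$, both depending on the flow, such that
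$$\gamma(\theta)\le\Gamma\sigma^2\quad\text{for generic }\theta\in\Omega'.\tag{9}$$
If every local gain is continuous on a dense open set, $\Omega'$ can be chosen so that (9) holds for all its nonsingular points. In either case, no bound $\gamma\ge c_0\sigma^e$ with $c_0>0$ and $e<2$ holds for all nonsingular $\theta\in\Omega$.

**Proof.** Take $\Omega_0\subset\Omega$ from Lemma 5. By part (iii) of that lemma, $\mathcal D\cap\mathcal S\cap\Omega_0$ is residual in $\mathcal S\cap\Omega_0$. Choose $\theta^\circ$ in this set so that the multiplicity $h$ is smallest. Then $p_{h-1}$ vanishes on the whole set.

By Lemma 7, (8) holds at the nonsingular points of $\mathcal D$ in a neighborhood of $\theta^\circ$. In particular, $p_{h-1}\ge0$ generically there. Lemma 6 gives $p_{h-1}\le\Gamma d^2$ generically on a bounded open subset $\Omega'$ of this neighborhood that meets $\mathcal S$. By continuity, the inequality holds on $\mathcal D\cap\Omega'$. Now (8) and (1) give (9), with a new constant, at every nonsingular point of $\mathcal D\cap\Omega'$.

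If the sets $\mathcal D_i$ can be taken open, choose the neighborhood inside $\mathcal D$. The last assertion follows by letting generic points of $\Omega'$ approach $\mathcal S$. □

**Remark 2.** If $A$ is split and $m\ge3$, the proof never needs to vary $B$. The theorem therefore remains true when $B$ is fixed in advance and known to all agents. The case $r=1$, $B=0$ is the ordinary partitioned system $Ax=c$.

The proof also covers iterations $z^+=(I-K)z$ with spectral radius at most one. Their error contains a mode of modulus $|1-\nu_*|\ge1-\Gamma\sigma^2$.

The next result shows that the order in (9) is attained.

**Theorem 2.** Under Assumption 1, let $S\ne0$ and $a=\max_i\|R_i\|$. Along Algorithm 1, all estimates converge to a common least squares solution, with
$$\gamma\ge\frac{\sigma^2}{2\Gamma_1},\qquad \Gamma_1=n^2\Big(1+\frac{a^2}{\lambda_2}\Big)\Big(1+\frac{a^2}{\lambda_2}+\frac{4a^2}{\lambda_2^2}\Big).\tag{10}$$

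**Proof.** Put $u=(\mathbf x,\mathbf m)$, $Y=[R,\hat L]$, $Z=[\hat L,0]$ and $G=Y^\top Y+\operatorname{diag}(\hat L,0)$. The linear part of (3) is $-K_1$, where
$$K_1=\begin{bmatrix}G&Z^\top\\-Z&0\end{bmatrix}.$$
The equilibria are the KKT points of the problem $\min\frac12\|Yu-\mathbf c\|^2$ subject to $\hat L\mathbf x=0$. For $\mathbf x=\mathbf 1\otimes v$, the minimum over $\mathbf m$ is $\|Sv-c\|^2/(2n)$. So equilibria exist and give least squares solutions.

Since $K_1+K_1^\top\succeq0$, the eigenvalues have nonnegative real parts and $\ker K_1=\ker K_1^\top$. In particular, $0$ is semisimple, and it remains to bound the nonzero eigenvalues.

Let $\eta$ be the smallest positive eigenvalue of $G$. Decompose any $u$ orthogonally as $u_0+u_1$, where $u_0=(\mathbf 1\otimes v,\mathbf m)$, $u_1=(\mathbf x_\perp,0)$ and $\mathbf x_\perp\perp\ker\hat L$. Then $u_1\perp\ker G$. With $g=u^\top Gu$, the Cauchy–Schwarz inequality gives
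$$\|u_1\|^2\le g/\lambda_2,\qquad \|Yu_0\|^2\le(1+a^2/\lambda_2)g .$$
For each $v_0\in\ker S$, the blocks of $R(\mathbf 1\otimes v_0)$ sum to zero, so $\mathbf 1\otimes v_0$ extends to an element of $\ker G$. After subtracting an element of $\ker G$, we may thus assume $v\perp\ker S$ and $\mathbf m\perp\ker\hat L$. The blocks of $Yu_0$ sum to $Sv$, and $\sigma\le na$. Hence
$$\|\mathbf 1\otimes v\|\le\frac n\sigma\|Yu_0\|,\qquad \|\mathbf m\|\le\frac{2an}{\sigma\lambda_2}\|Yu_0\|.$$
These estimates bound the squared distance from $u$ to $\ker G$ by a multiple of $g$, and give
$$\frac1\eta\le\frac1{\lambda_2}+\frac{n^2}{\sigma^2}\Big(1+\frac{a^2}{\lambda_2}\Big)\Big(1+\frac{4a^2}{\lambda_2^2}\Big)\le\frac{\Gamma_1}{\sigma^2}.\tag{11}$$
Similarly, $\zeta:=1/\lambda_2+a^2/\lambda_2^2\le\Gamma_1/\sigma^2$.

Let $(u,\boldsymbol\lambda)$ be an eigenvector of $K_1$ for $\nu\ne0$. It is orthogonal to $\ker K_1$, which contains $\ker G\times\{0\}$. Thus $u\perp\ker G$. Eliminating $\boldsymbol\lambda=-Zu/\nu$ gives $u\ne0$ and
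$$Gu-\nu^{-1}Z^\top Zu=\nu u.\tag{12}$$
For $\|u\|=1$, this implies $\nu^2-(u^*Gu)\nu+\|Zu\|^2=0$. If $\nu$ is not real, then $\operatorname{Re}\nu=u^*Gu/2\ge\eta/2$.

If $0<\nu<1/\zeta$, take $u$ real and multiply (12) by $(u_0-u_1)^\top$:
$$u_0^\top Gu_0-u_1^\top Gu_1+\nu^{-1}\|Zu_1\|^2=\nu(\|u_0\|^2-\|u_1\|^2).$$
Since $u_1^\top Gu_1\le\zeta\|Zu_1\|^2$ and $u_0\perp\ker G$, the left side is at least $\eta\|u_0\|^2$. This forces $u_0\ne0$ and $\nu\ge\eta$.

In every case $\operatorname{Re}\nu\ge\min\{\eta/2,1/\zeta\}$, and (10) follows. □

Finally, we show that the splitting hypothesis in Theorem 1 cannot be removed.

**Theorem 3.** Suppose that one agent owns $A$ and a different agent owns $B$.

(i) For every $k\ge1$, Algorithm 2 is a local linear flow with continuous gains that solves every $\theta$. There is $c_0>0$, independent of $\theta$, such that $\gamma(\theta)\ge c_0\sigma^{1/k}$ for all nonsingular $\theta$.

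(ii) If a local linear flow solves all nonsingular equations in an open set meeting $\mathcal S$, then the infimum of its rates on them is zero.

**Proof.** (i) Expanding (4) gives a finite sum of products of a continuous function of $(\alpha_i)$ and a continuous function of $(\mu_j)$. Averaging over permutations of each list makes these factors symmetric, and hence continuous functions of $A$ and of $B$. So $\tau$ is separable. The polynomial $\pi$ is monic, and all coefficients and initial values in (5) are polynomials in $\tau$ and $\theta$. The companion form of (5) is therefore a local linear flow.

Since $d=\prod_{i,j}(\alpha_i+\mu_j)$, Lemma 3 gives
$$d^2\le\tau^J\le b^{2Jmr}d^2 .$$
Suppose $d\ne0$. The roots of the first factor of $\pi$ are $\tau$ times those of $s(s+1)^{J-1}+\delta d^2/\tau^J$. The constant term ranges over a fixed compact subset of $(0,\delta]$. The roots of that factor thus have real parts at most $-c_0\tau$, for a fixed $c_0\in(0,1]$. The roots of $\chi(s+\tau)$ are at most $-\tau$. The equilibrium of (5) is $S^{-1}c$, and (1) gives
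$$\gamma\ge c_0\tau\ge c_0|d|^{2/J}\ge c_0\sigma^{1/k}.$$

If $d=0$, then $\pi(s)=s^J\chi(s)$ and the right side of (5) vanishes. By the Cayley–Hamilton theorem, the solution of $\dot\xi=-S^\top(S\xi-c)$ with $\xi(0)=0$ satisfies (5) and its initial conditions. It converges to a least squares solution, and $\pi$ has no root with positive real part.

(ii) Locally, $\mathcal S$ is given by $\alpha(A)+\mu(B)=0$ for simple eigenvalues $\alpha$ and $\mu$. This equation can be solved for a diagonal entry of $A$, and also for a diagonal entry of $B$. Hence every map $\theta\mapsto\theta_i$ is open on $\mathcal S$, and $\mathcal D\cap\mathcal S$ is dense in $\mathcal S$. Apply Lemma 7 and let $\epsilon\to0$. □

**Remark 3.** In the only remaining case, one agent owns both $A$ and $B$. The pseudoinverse $S^\dagger$ is then a local gain, and $\dot\xi=-\xi+S^\dagger c$ has rate at least $1$.

Algorithm 2 is an existence result and is not meant for practice. Its gains are costly to form, and on singular equations it relies on its prescribed initial state.

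## 5. ILLUSTRATIVE EXAMPLE

Take two agents joined by an edge of weight one, with
$$A=\operatorname{diag}(1,2),\qquad B=\operatorname{diag}(1,\varepsilon-1),$$
where $\varepsilon>0$ is small. Agent $i$ holds row $i$ of $A$ and column $i$ of $B$ and of $C$. Then $\sigma=\varepsilon$.

Algorithm 1 decouples over the entries $(1,1)$, $(1,2)$, $(2,1)$ and $(2,2)$ of $X$. On these entries, $(R_1,R_2)$ acts as $(2,0)$, $(1,\varepsilon-1)$, $(1,2)$ and $(0,1+\varepsilon)$, respectively.

For the entry $(1,2)$, use the basis $(1,\pm1)/\sqrt2$ and discard the constant components of $\mathbf m$ and $\boldsymbol\lambda$. With $p=\varepsilon/2$ and $q=1-\varepsilon/2$, the corresponding block of $K_1$ is
$$\begin{bmatrix}p^2+q^2&2pq&2q&0\\2pq&p^2+q^2+2&2p&2\\2q&2p&4&0\\0&-2&0&0\end{bmatrix}.$$
Its determinant is $4\varepsilon^2$. At $\varepsilon=0$, its characteristic polynomial is $\nu(\nu-5)(\nu^2-3\nu+4)$. It therefore has an eigenvalue
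$$\nu=\varepsilon^2/5+O(\varepsilon^3),$$
in agreement with Theorems 1 and 2.

Theorem 1 of Cheng et al. (2020) states that the squared error decays with exponent $\kappa/(\|R\|^2+2\|L\|)$, where $\kappa$ is the smallest nonzero eigenvalue of $\operatorname{diag}\{(R^\top R+\hat L)^2,\ \hat LRR^\top\hat L,\ \hat L^2\}$. Here $\kappa\to(7-3\sqrt5)/2$ as $\varepsilon\to0$, so the stated exponent tends to $(7-3\sqrt5)/16\approx0.018$. Along the eigenvector above, the true exponent is $2\nu\to0$.

The step that fails is the last inequality in their (39). Their conclusion that the flow converges exponentially is correct, and (10) supplies a valid rate.

## 6. CONCLUSION

We have found how the best guaranteed rate of a local linear flow on nonsingular Sylvester equations depends on the decomposition. Splitting $A$ or $B$ imposes the order $\sigma^2$ for all Borel local gains, and the primal-dual flow attains this order. Keeping $A$ and $B$ whole at two agents permits every positive exponent of $\sigma$, but not the exponent zero. These limits do not apply to nonlinear or time-varying algorithms, or to flows tuned with knowledge of $\sigma$.
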